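\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\tr}{^\intercal}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\s}{\mathbf{s}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A margin to spare: Stabilizing closed-loop robust MPC through its disturbance margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed-loop robust model predictive control (MPC) obtains constraint satisfaction from strong recursive feasibility (SRF). Its input-to-state stability (ISS) rests on a separate quadratic Lyapunov inequality, which can be infeasible. We show that the disturbance margin contained in an SRF design can take the place of this inequality, for linear systems with polytopic time-varying perturbations and bounded disturbances of any rank. If the origin strictly satisfies the tightened constraints, then a convex cost giving an exponential ISS estimate on the interior of the feasible region exists if, and only if, the unconstrained plant is robustly stabilizable. The cost can be built from a certificate for an easier problem, in which the disturbance acts as a second control input that knows the current perturbation. An ellipsoidal certificate adds only $n_x+1$ variables to the online problem, where $n_x$ is the state dimension. The boundary of the feasible region cannot be included in general. It is included under a relaxation of the existing Lyapunov inequality, and also for stabilizable plants whose disturbances can act in every actuator direction. An example is given in which the new designs apply although every positive definite quadratic cost yields an unstable closed loop.
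\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{odel} predictive control (MPC) computes each control input by solving a constrained optimal control problem from the measured state. When the model is uncertain, the designer has to certify three things: that the constraints hold, that the optimization stays feasible, and that the closed loop is stable. Every additional certificate restricts the class of plants which can be treated, so it is useful to know which of them follow from the others.

Parsi, Bartos, Srivastava, Gros and Smith \cite{parsi} derive the first property from the second. Building on the notion of strong recursive feasibility (SRF) \cite{kerrigan,lofberg}, they tighten the constraints of a nominal MPC problem so that feasibility survives one step of the uncertain dynamics. Their main result \cite[Theorem~4]{parsi} also gives input-to-state stability (ISS), provided that the MPC cost is a common quadratic Lyapunov function for the candidate solutions of all vertex models. A successful tightening does not guarantee that such a cost exists. In fact, Section~\ref{Sec:Ex} exhibits a feasible design for which every positive definite quadratic cost results in instability.

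Existing routes to stability need a certificate for the uncertain plant itself. Many robust MPC schemes use a terminal controller together with a Lyapunov inequality \cite{bujarbaruah,steffen}. Interpolating control combines a control invariant set with a robustly stabilizing linear gain \cite{nguyen}. A stabilizable polytopic system need not admit such a gain \cite{megretski}. For constant parameters, a common gain can be avoided by adaptation \cite{dey}. Configuration-constrained tubes \cite{villanueva} avoid it by using vertex control laws \cite{gutman}, with an online problem that grows with the number of vertices of the tube and of the model. Finally, a contractive set provides a control Lyapunov function \cite{blanchini94,blanchinibook} from which MPC costs and terminal components can be built \cite{grammatico,johansson,leung}. It is classical that a robust control invariant set is contractive if the disturbance can move the state in every direction. This argument is lost for disturbances of lower rank, such as the forces in the mechanical example of \cite{parsi}.

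The present work starts from the following observation. An SRF design can absorb every admissible disturbance, so part of its margin is idle whenever the actual disturbance is smaller. Split the state into a main component and a small remainder. A fictitious disturbance may then be added to the first and subtracted from the second without changing their sum. The main component absorbs it by SRF, while the remainder gains an extra control input. This input is never applied to the plant, and can therefore depend on the unmeasured perturbation.

Splitting the state is the basic device of interpolating control \cite{nguyen}, and Minkowski sums of invariant and contractive sets are used, for example, in \cite{liu}. Treating a model perturbation as an additive disturbance is also well established \cite{bujarbaruah}, and the relation between disturbance rejection and stability of uncontrolled polytopic systems is studied in \cite{bms}. What is new here, to the best of our knowledge, is the exchange of disturbance between the two components. Because of it, the set containing the remainder need not be contractive, or even control invariant, for the true plant.

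The paper makes three contributions. First, given an SRF design whose feasible set contains the origin and whose feasible states surround it, the plant is shown to be stabilizable exactly when it is stabilizable with the help of the disturbance (Theorem~\ref{Thm:NecSuff}). For disturbance sets with the origin in their interior, this leads to a weaker linear matrix inequality (LMI), which under a matching condition reduces to a test on the nominal model. Second, if the origin strictly satisfies the tightened constraints, stabilizability alone is shown to give an MPC law with an explicit exponential ISS estimate on the interior of the feasible region (Theorem~\ref{Thm:Main}). Its disturbance gain is arbitrarily close to the best value possible for this class of designs. Third, exponential ISS on the closed feasible region is proved in two cases (Theorems~\ref{Thm:Lifted} and~\ref{Thm:Actuator}), the first of which contains \cite[Theorem~4]{parsi}.

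\subsection{Notation}
The integers from $n_1$ to $n_2$ form the set $\mathbb{N}_{n_1}^{n_2}$. Vector inequalities are element-wise, $\norm{\cdot}$ is the Euclidean norm, and $\norm{x}_P^2=x\tr Px$. The convex hull and the interior are written $\co$ and $\interior$, and sums of sets are Minkowski sums. For a compact convex set $\mathcal{S}\ni0$, the gauge is $\gamma_{\mathcal S}(x)=\inf\{\theta\ge0\mid x\in\theta\mathcal S\}$. It is subadditive and positively homogeneous. If $0\in\interior\mathcal S$, it lies between two positive multiples of $\norm{x}$. The relations $a\mathcal S\subseteq a\mathcal S+a'\mathcal S=(a+a')\mathcal S$ for $a,a'\ge0$ are used without comment.

\section{Problem formulation}

The plant is that of \cite{parsi}. After eliminating the signals of the perturbation channel, it reads
\begin{equation}\label{eq:Dyn}
x_{k+1}=A_{\Delta_k}x_k+B_{\Delta_k}u_k+E_{\Delta_k}w_k,
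\end{equation}
with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$, $w_k\in\R^{n_w}$ and
\[
[A_\Delta~~B_\Delta~~E_\Delta]=[A~~B~~B_w]+B_p\Delta[D_x~~D_u~~D_w].
\]
The unmeasured perturbation $\Delta_k$ varies arbitrarily in $\mathcal P=\co\{\Delta^1,\dots,\Delta^{n_\Delta}\}$, and the matrices at $\Delta^j$ are denoted by $A_j,B_j,E_j$. The disturbance lies in a compact polytope $\W\ni0$. The constraints are $Fx_k+Gu_k\le b$, and they define a compact polytope containing the origin.

The MPC optimizes a vector $\s=(x,\hat u_0,\dots,\hat u_{N-1})$, in which $x$ is the measured state, subject to
\begin{align*}
&\hat x_0=x,\quad \hat x_{i+1}=A\hat x_i+B\hat u_i,\\
&F\hat x_i+G\hat u_i\le b-t_i,\quad i\in\mathbb{N}_0^{N-1},\qquad Y\hat x_N\le z-t_N,
\end{align*}
and applies $\hat u_0$. Here $Y,z$ define the terminal set and $t_i$ are the tightenings. Eliminating the predicted states gives a compact polytope $\Pz=\{\s\mid H\s\le h\}$, where $h$ stacks the tightened right-hand sides. Let $\Pi\s=x$, and define
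\[
\X=\Pi\Pz,\qquad \F(x,\theta)=\{\s\mid \Pi\s=x,\ H\s\le\theta h\}.
\]
Thus $\X$ is the feasible region and $\F(x,1)$ is the feasible set of the MPC problem at $x$. The successor state
\[
f_\Delta(\s,w)=A_\Delta x+B_\Delta\hat u_0+E_\Delta w
\]
is linear in $(\s,w)$ and affine in $\Delta$.

\begin{Definition}[Strong recursive feasibility \cite{kerrigan,lofberg,parsi}]
The design satisfies SRF if $f_\Delta(\s,w)\in\X$ for all $\s\in\Pz$, $w\in\W$ and $\Delta\in\mathcal P$.
\end{Definition}

\begin{Definition}[Exponential ISS]
A closed loop is exponentially ISS in a compact set containing the origin in its interior if this set is robustly positively invariant, and there are $c>0$ and $\vartheta\in(0,1)$ such that all trajectories starting in it satisfy $\norm{x_k}\le c\,\vartheta^k\norm{x_0}+c\max_{i<k}\norm{w_i}$.
\end{Definition}

For comparison, we recall the hypotheses of \cite[Theorem~4]{parsi}. A feasible point of the offline problem in that paper has $t_0\ge0$. Its feedback gains define matrices $\Phi_j,\Psi_j$, $j\in\mathbb{N}_1^{n_\Delta}$, such that
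\begin{equation}\label{eq:Affine}
\Pi(\Phi_j\s+\Psi_jw)=f_{\Delta^j}(\s,w),\quad \Phi_j\Pz+\Psi_j\W\subseteq\Pz .
\end{equation}
In the notation of \cite{parsi}, $\mathbf S\Phi_j=\mathbf C_K^j$ and $\mathbf S\Psi_j=\mathbf C_M^j$. The cost is $\norm{\s}_Q^2$ with $Q\succ0$, and the condition imposed on its terminal weight implies
\begin{equation}\label{eq:OldLMI}
\Phi_j\tr Q\Phi_j\prec Q,\qquad j\in\mathbb{N}_1^{n_\Delta}.
\end{equation}
If also $0\in\interior\X$, the theorem concludes recursive feasibility, constraint satisfaction and ISS in $\X$. We work under the following weaker assumption.

\begin{Assumption}\label{As:SRF}
The design satisfies SRF, $t_0\ge0$, $h\ge0$, and $0\in\interior\X$.
\end{Assumption}

Indeed, \eqref{eq:Affine} implies SRF by convexity. Under \eqref{eq:OldLMI}, the sequence $\Phi_1^k\s$ with $\s\in\Pz$ stays in $\Pz$ and tends to zero, so that $0\in\Pz$, or equivalently $h\ge0$.

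The size of the state is measured by $\gamma:=\gamma_\X$, and that of the disturbance by
\[
\omega_k=\max_{i<k}\gamma_\W(w_i)\in[0,1],\qquad\omega_0=0.
\]
Since $\W$ is a polytope containing the origin, $\gamma_\W$ coincides on $\W$ with a maximum of finitely many linear functions. Hence $\gamma_\W(w)\le c\norm{w}$ on $\W$ for some $c$, and estimates in terms of $\gamma$ and $\omega_k$ imply estimates in norms.

\section{Contraction using recursive feasibility}

The remainder described in the introduction obeys the \emph{assisted plant}
\begin{equation}\label{eq:Assisted}
y_{k+1}=A_{\Delta_k}y_k+B_{\Delta_k}v_k-E_{\Delta_k}g_k,
\end{equation}
where both $v_k\in\R^{n_u}$ and $g_k\in\bigcup_{a\ge0}a\W$ are control inputs. If $0\in\interior\W$, then $g_k$ is unrestricted.

\begin{Definition}[Stabilizability]\label{Def:Stab}
The assisted plant is stabilizable if, for each $y_0$, one can choose $v_k$ as a function of $\Delta_0,\dots,\Delta_{k-1}$ and $g_k$ as a function of $\Delta_0,\dots,\Delta_k$ such that $y_k\to0$ for every sequence in $\{\Delta^1,\dots,\Delta^{n_\Delta}\}$. The plant \eqref{eq:Dyn} is stabilizable if this is possible with $g_k\equiv0$.
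\end{Definition}

This definition ignores the constraints, admits arbitrary nonlinear and dynamic controllers, and requires no rate of convergence. Its one-step counterpart is the following.

\begin{Definition}[Certificate]\label{Def:Cert}
Let $\Z\subset\R^{n_x}\times\R^{n_u}$ be compact and convex with $0\in\Z$, and let $\Omega$ be its projection on $\R^{n_x}$. Then $\Z$ is a certificate with factor $\lambda\in[0,1)$ if $0\in\interior\Omega$ and, for each $(y,v)\in\Z$ and $j\in\mathbb{N}_1^{n_\Delta}$, there is $g\in\W$ with
\[
A_jy+B_jv-E_jg\in\lambda\Omega .
\]
\end{Definition}

If $\Z$ is a certificate, so is $a\Z$ for $a\in(0,1]$, with the same factor. We embed state-input pairs in the space of $\s$ by $\iota(y,v)=(y,v,0,\dots,0)$, and write $\bar\Z=\iota(\Z)$. The next lemma carries out the exchange of disturbance.

\begin{Lemma}\label{Lem:Exchange}
Let Assumption~\ref{As:SRF} hold. For all $\theta\ge0$ and $\Delta\in\mathcal P$,
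\begin{equation}\label{eq:Scale}
\s\in\theta\Pz,\ w\in\theta\W\quad\Longrightarrow\quad f_\Delta(\s,w)\in\theta\X .
\end{equation}
If $\Z$ is a certificate, $a,\omega\ge0$ and $a+\omega\le\theta$, then
\begin{equation}\label{eq:Exchange}
f_\Delta(\s,w)\in\theta\X+a\lambda\Omega
\end{equation}
for all $\s\in\theta\Pz+a\bar\Z$, $w\in\omega\W$ and $\Delta\in\mathcal P$.
\end{Lemma}
\begin{proof}
Implication \eqref{eq:Scale} follows from SRF and linearity. For \eqref{eq:Exchange}, write $\s=\s'+a\,\iota(y,v)$ with $\s'\in\theta\Pz$ and $(y,v)\in\Z$. Fix $j$ and take $g$ from Definition~\ref{Def:Cert}. Then
\[
f_{\Delta^j}(\s,w)=f_{\Delta^j}(\s',w+ag)+a(A_jy+B_jv-E_jg).
\]
Because $w+ag\in(\omega+a)\W\subseteq\theta\W$, the first term lies in $\theta\X$. The second lies in $a\lambda\Omega$. The result extends from the vertices to $\mathcal P$, since $f_\Delta$ is affine in $\Delta$ and $\theta\X+a\lambda\Omega$ is convex.
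\end{proof}

In \eqref{eq:Exchange} only the second summand shrinks. This is enough to contract the whole sum.

\begin{Lemma}\label{Lem:Sum}
Let $\mathcal S_1,\mathcal S_2$ be convex sets containing the origin, with $\mu\mathcal S_1\subseteq\mathcal S_2$ for some $\mu>0$, and let $\lambda\in[0,1)$. Then $\mathcal S_1+\lambda\mathcal S_2\subseteq\lambda'(\mathcal S_1+\mathcal S_2)$, where $\lambda'=(1+\lambda\mu)/(1+\mu)<1$.
\end{Lemma}
\begin{proof}
We have $\mathcal S_1\subseteq\lambda'\mathcal S_1+\mu^{-1}(1-\lambda')\mathcal S_2$ and $\mu^{-1}(1-\lambda')+\lambda=\lambda'$.
\end{proof}

\section{Necessary and sufficient conditions for stabilizability}

In general, the assisted plant is much easier to stabilize than the plant itself. The existence of an SRF design removes the difference.

\begin{Theorem}\label{Thm:NecSuff}
Under Assumption~\ref{As:SRF}, the following are equivalent:
\begin{enumerate}
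\item[(i)] the plant \eqref{eq:Dyn} is stabilizable;
\item[(ii)] the assisted plant \eqref{eq:Assisted} is stabilizable;
\item[(iii)] a certificate exists.
\end{enumerate}
In this case the certificate can be taken to be a polytope. Moreover, there is a static feedback with $\norm{u}\le c\norm{x}$ under which \eqref{eq:Dyn} with $w_k\equiv0$ is exponentially stable, uniformly over all sequences in $\mathcal P$.
\end{Theorem}
\begin{proof}
Setting $g_k\equiv0$ shows that (i) implies (ii). The step from (ii) to (iii) adapts the usual construction of contractive polytopes \cite{blanchini94,blanchinibook}. SRF enters only in the step from (iii) to (i).

\noindent\textit{From (ii) to (iii):}
Apply the stabilizing policy from each of the $2n_x$ vertices of the unit $1$-norm ball. The finite sequences of vertex perturbations generate $2n_x$ trees, whose nodes carry pairs $(y,v)$ and whose edges carry inputs $g$. Terminate each branch at its first node with $\norm{y}_1\le1/2$. Every branch terminates and each node has finitely many children, so the trees are finite by K\"onig's lemma. Let $\bar d\ge1$ be their largest depth, and set $\lambda=2^{-1/\bar d}$.

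Let $\Z_0$ be the convex hull of the origin and the points $\lambda^{-d}(y,v)$, where $(y,v)$ is a non-terminal node and $d$ is its depth. Because the roots are non-terminal, the projection $\Omega_0$ of $\Z_0$ contains the unit $1$-norm ball. Let $y^+$ be the state at the $j$-th child of a non-terminal node, reached using $g$. Then
\[
\lambda^{-d}(A_jy+B_jv-E_jg)=\lambda\cdot\lambda^{-(d+1)}y^+\in\lambda\Omega_0 .
\]
For a non-terminal child this holds by construction. For a terminal child it holds because $\lambda^{-(d+1)}\le2$ and $\norm{y^+}_1\le1/2$. The finitely many vectors $\lambda^{-d}g$ lie in $a\W$ for some $a>0$. Taking convex combinations shows that the polytope $\Z_0/a$ is a certificate.

\noindent\textit{From (iii) to (i):}
Let $\nu$ be the gauge of $\X+\Omega$. For $x\ne0$, select $\s\in\Pz+\bar\Z$ with $\Pi\s=x/\nu(x)$, and apply $\nu(x)$ times its first input. For $x=0$, apply $u=0$. Since $\Pz+\bar\Z$ is bounded, $\norm{u}\le c\norm{x}$. Lemma~\ref{Lem:Exchange} with $\theta=a=1$, $\omega=0$ and Lemma~\ref{Lem:Sum} give
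\[
f_\Delta(\s,0)\in\X+\lambda\Omega\subseteq\lambda'(\X+\Omega)
\]
for all $\Delta\in\mathcal P$. Lemma~\ref{Lem:Sum} applies because $\X$ is bounded and $0\in\interior\Omega$. Hence $\nu(x_{k+1})\le\lambda'\nu(x_k)$ with $\lambda'<1$, which proves (i) and the last claim.
\end{proof}

\section{Certificates using linear feedback}

The proof of Theorem~\ref{Thm:NecSuff} does not bound the complexity of a certificate. Simple certificates are obtained by setting $v=Ky$ and $g=R_jy$, with a separate gain $R_j$ for each vertex. The standard change of variables \cite{kothare} leads to the LMI
\begin{equation}\label{eq:LMI}
\begin{bmatrix}\Sigma&\star\\ A_j\Sigma+B_j\tilde K-E_j\tilde R_j&\Sigma\end{bmatrix}\succ0,\qquad j\in\mathbb{N}_1^{n_\Delta},
\end{equation}
in $\Sigma,\tilde K,\tilde R_j$, where $\star$ follows from symmetry. It involves neither the horizon, nor the tightenings, nor the gains used to establish SRF. Quadratic stabilizability by a linear gain is the special case $\tilde R_j=0$.

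\begin{Proposition}\label{Prop:LMI}
Let $0\in\interior\W$ and let \eqref{eq:LMI} hold. Set $P=\Sigma^{-1}$, $K=\tilde KP$ and $R_j=\tilde R_jP$. Then, for all sufficiently small $r>0$,
\begin{equation}\label{eq:Ellipsoid}
\Z=\{(y,Ky)\mid\norm{y}_P\le r\}
\end{equation}
is a certificate.
\end{Proposition}
\begin{proof}
By a Schur complement, each matrix $A_j+B_jK-E_jR_j$ has induced $P$-norm less than one. Let $\lambda$ be the largest of these norms, and take $r$ so small that $R_jy\in\W$ for all $j$ whenever $\norm{y}_P\le r$.
\end{proof}

If the perturbation acts only in directions in which the disturbance also acts, no robust stabilization problem has to be solved.

\begin{Proposition}\label{Prop:Matched}
Let $D_w=0$ and $B_p=B_wM$ for some matrix $M$. If the pair $(A,[B~~B_w])$ is stabilizable, then \eqref{eq:LMI} is feasible for every polytope $\mathcal P$, with $\Sigma$ and $\tilde K$ depending only on $A,B,B_w$. Otherwise the plant is not stabilizable.
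\end{Proposition}
\begin{proof}
Choose $K,K_w$ such that $\bar A=A+BK+B_wK_w$ is Schur stable, and $P\succ0$ with $\bar A\tr P\bar A\prec P$. For $R_j=M\Delta^j(D_x+D_uK)-K_w$ one has $A_j+B_jK-E_jR_j=\bar A$ for all $j$, which gives \eqref{eq:LMI}.

If the pair is not stabilizable, there are a complex row vector $q\ne0$ and a number $\sigma$ with $|\sigma|\ge1$ such that $qA=\sigma q$, $qB=0$ and $qB_w=0$. Then $qB_p=0$, so $qx_k=\sigma^kqx_0$ for all inputs.
\end{proof}

\begin{Remark}
The matching condition cannot simply be omitted. Consider $x_{k+1}=x_k+(1+\Delta_k)u_k$ with $|\Delta_k|\le1$, the constraint $|x|+2|u|\le1$, $N=1$, the terminal set $[-1,1]$ and no tightening. Assumption~\ref{As:SRF} holds and the nominal model is controllable, but the state is constant when $\Delta_k\equiv-1$.
\end{Remark}

\section{Design of robust MPC satisfying ISS}

The feedback in Theorem~\ref{Thm:NecSuff} may violate the constraints, because $\Pz+\bar\Z$ is larger than $\Pz$. The design below lets the remainder vanish as the state approaches the boundary of $\X$.

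\subsection{Cost function and online optimization}

Suppose that $h>0$. Any certificate can then be scaled so that $\bar\Z\subseteq\Pz$, and consequently $\Omega\subseteq\X$. Choose $\mu\in(0,1]$ with $\mu\X\subseteq\Omega$, for example from a bounding box of $\X$, and a tuning parameter $\epsilon\in(0,1)$. Define
\begin{equation}\label{eq:Kappa}
\varphi(\theta)=\min\{\theta,1-\theta\},\qquad \kappa=\frac{\epsilon\mu(1-\lambda)}{1+\epsilon\mu}\in\Big(0,\frac12\Big),
\end{equation}
and, for $\theta\in[0,1]$,
\[
\mathbb S_\theta=\theta\Pz+\epsilon\varphi(\theta)\bar\Z,\qquad
\X_\theta=\Pi\mathbb S_\theta=\theta\X+\epsilon\varphi(\theta)\Omega .
\]
For $\theta\le\theta'$ we have $\epsilon\varphi(\theta)\le\epsilon\varphi(\theta')+\theta'-\theta$. Together with $\bar\Z\subseteq\Pz$, this gives
\begin{equation}\label{eq:Nested}
\mathbb S_\theta\subseteq\mathbb S_{\theta'},\qquad
\theta\Pz\subseteq\mathbb S_\theta\subseteq(\theta+\epsilon\varphi(\theta))\Pz\subseteq\Pz .
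\end{equation}
The proposed cost on $\Pz$ and its value function on $\X$ are
\begin{equation}\label{eq:Online}
\begin{split}
\ell(\s)&=\min\{\theta\in[0,1]\mid\s\in\mathbb S_\theta\},\\
V(x)&=\min_{\s\in\F(x,1)}\ell(\s)=\min\{\theta\in[0,1]\mid x\in\X_\theta\}.
\end{split}
\end{equation}
The minima exist by compactness. The cost $\ell$ is convex because $\varphi$ is concave and $0\in\bar\Z$. By \eqref{eq:Nested},
\begin{equation}\label{eq:Sandwich}
V(x)\le\gamma(x)\le(1+\epsilon)V(x),\qquad x\in\X .
\end{equation}

For the certificate \eqref{eq:Ellipsoid}, problem \eqref{eq:Online} is the second-order cone program
\begin{equation}\label{eq:SOCP}
\begin{split}
\min_{\s,y,\theta}\quad&\theta\\
\text{s.t.}\quad&\Pi\s=x,\quad H\big(\s-\iota(y,Ky)\big)\le\theta h,\\
&\norm{y}_P\le\epsilon r\theta,\quad\norm{y}_P\le\epsilon r(1-\theta).
\end{split}
\end{equation}
It has $n_x+1$ more variables and two more constraints than nominal MPC, whatever the value of $n_\Delta$. For a polytopic certificate, \eqref{eq:Online} is a linear program.

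\subsection{Algorithm and properties}

Algorithm~\ref{Alg:MPC} applies a solution that is optimal for \eqref{eq:Online} up to a prescribed tolerance. The minimizer itself is one admissible choice. Alternatively, the tolerance can be used to optimize a performance cost in a second problem, whose constraints are those of \eqref{eq:Online} with $\theta$ fixed. As in contractive MPC \cite{oliveira}, the guarantees do not depend on this cost.

\begin{algorithm}[h]
\caption{Robust MPC using the disturbance margin}\label{Alg:MPC}
\begin{algorithmic}[1]
\Statex \textbf{Offline:}
\State Obtain tightenings satisfying Assumption~\ref{As:SRF} and $h>0$
\State Obtain a certificate and scale it so that $\bar\Z\subseteq\Pz$
\State Choose $\mu$ and $\epsilon$, and compute $\kappa$ from \eqref{eq:Kappa}
\Statex \textbf{Online,} for $k\ge0$\textbf{:}
\State Solve \eqref{eq:Online} for $V_k=V(x_k)$
\State Set $\theta_k=V_k+\kappa\varphi(V_k)/3$
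\State Choose any $\s_k\in\mathbb S_{\theta_k}$ with $\Pi\s_k=x_k$
\State Apply the first input of $\s_k$
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{Thm:Main}
Let Assumption~\ref{As:SRF} hold with $h>0$. If the plant is stabilizable, then a certificate exists, and for any certificate Algorithm~\ref{Alg:MPC} has the following properties for all $\Delta_k\in\mathcal P$ and $w_k\in\W$.
\begin{enumerate}
\item[(a)] If $x_0\in\X$, the online problem is feasible for all $k\ge0$.
\item[(b)] If $x_0\in\X$, then $Fx_k+Gu_k\le b$ for all $k\ge0$.
\item[(c)] If $x_0\in\interior\X$, then for all $k\ge0$,
\begin{equation}\label{eq:ISS}
\frac{\gamma(x_k)}{1+\epsilon}\le\max\left\{\frac{(1+\kappa/2)^{-k}\gamma(x_0)}{1-\gamma(x_0)},\ \frac{\omega_k}{1-\epsilon}\right\}.
\end{equation}
\item[(d)] For every $\theta\in(0,1)$, the closed loop is exponentially ISS in $\X_\theta\supseteq\theta\X$ for disturbances in $(\theta-\epsilon\varphi(\theta))\W$.
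\end{enumerate}
Conversely, if the plant is not stabilizable, then no causal controller steers a neighborhood of the origin to zero for $w_k\equiv0$ and all perturbation sequences.
\end{Theorem}
\begin{proof}
A certificate exists by Theorem~\ref{Thm:NecSuff}. If $x_k\in\X=\X_1$, then $V_k\le\theta_k\le1$. By \eqref{eq:Nested}, the vector $\s_k$ exists and belongs to $\Pz$. SRF gives $x_{k+1}\in\X$, which proves (a). As in \cite[Theorem~1]{parsi}, $\s_k\in\Pz$ and $t_0\ge0$ give (b).

To prove (c), fix $\omega\in[0,1]$. The map $\theta\mapsto\theta-\epsilon\varphi(\theta)$ is an increasing bijection of $[0,1]$. Let $\bar\theta$ be the preimage of $\omega$, and note that $\bar\theta\le\omega/(1-\epsilon)$. We first show that, for $\theta\in[\bar\theta,1]$, $\s\in\mathbb S_\theta$, $w\in\omega\W$ and $\Delta\in\mathcal P$,
\begin{equation}\label{eq:Decrease}
V(f_\Delta(\s,w))\le\psi(\theta):=\theta-\kappa\varphi(\theta).
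\end{equation}
Since $\epsilon\varphi(\theta)+\omega\le\theta$, Lemma~\ref{Lem:Exchange} applies with $a=\epsilon\varphi(\theta)$. With $d=\kappa\varphi(\theta)\le\theta$, it gives
\begin{align*}
f_\Delta(\s,w)&\in\theta\X+\epsilon\lambda\varphi(\theta)\Omega\\
&\subseteq(\theta-d)\X+\big(d/\mu+\epsilon\lambda\varphi(\theta)\big)\Omega .
\end{align*}
By \eqref{eq:Kappa}, and because $\varphi$ is $1$-Lipschitz,
\[
d/\mu+\epsilon\lambda\varphi(\theta)=\epsilon(\varphi(\theta)-d)\le\epsilon\varphi(\theta-d).
\]
Thus $f_\Delta(\s,w)\in\X_{\theta-d}$, which is \eqref{eq:Decrease}.

The function $\psi$ is increasing and $3/2$-Lipschitz. Therefore
\[
\psi(\theta_k)\le\psi(V_k)+\tfrac{\kappa}{2}\varphi(V_k)=\chi(V_k),
\]
where $\chi(\theta):=\theta-\frac{\kappa}{2}\varphi(\theta)$. By \eqref{eq:Nested}, we may apply \eqref{eq:Decrease} to $\s_k$ with $\theta=\max\{\theta_k,\bar\theta\}$. Whenever $w_k\in\omega\W$, this yields
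\begin{equation}\label{eq:Lyap}
V_{k+1}\le\max\{\chi(V_k),\bar\theta\}.
\end{equation}
Now fix $k$ and take $\omega=\omega_k$. As $\chi$ is increasing and $\chi(\bar\theta)\le\bar\theta$, induction gives $V_k\le\max\{\chi^k(V_0),\bar\theta\}$, where $\chi^k$ is the $k$-fold iterate.

It remains to bound this iterate. Let $U(\theta)=\theta/(1-\theta)$ on $[0,1)$ and $\kappa'=\kappa/2$. Since $U$ is increasing and $\varphi(\theta)\ge\theta(1-\theta)$,
\begin{align*}
U(\chi(\theta))&\le U\big(\theta-\kappa'\theta(1-\theta)\big)\\
&=U(\theta)\Big(1-\frac{\kappa'}{1+\kappa'\theta}\Big)\le\frac{U(\theta)}{1+\kappa'} .
\end{align*}
Using $\theta\le U(\theta)$ and $V_0\le\gamma(x_0)<1$, we obtain $\chi^k(V_0)\le(1+\kappa')^{-k}U(\gamma(x_0))$. Together with \eqref{eq:Sandwich}, this proves (c).

For (d), take $\omega=\theta-\epsilon\varphi(\theta)$, so that $\bar\theta=\theta$. By \eqref{eq:Lyap}, the set $\X_\theta=\{x\in\X\mid V(x)\le\theta\}$ is invariant. On this set $\gamma\le\theta+\epsilon\varphi(\theta)<1$, so \eqref{eq:ISS} is an exponential ISS estimate.

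Finally, suppose that a causal controller steers a neighborhood of the origin to zero for all perturbation sequences. By linearity, its trajectories can be scaled to start from any state. The plant is then stabilizable, which proves the converse.
\end{proof}

The sets in (d) tend to $\X$ and $\W$ as $\theta\to1$, while the controller stays the same. In the setting of Proposition~\ref{Prop:Matched} with $0\in\interior\W$, Theorem~\ref{Thm:Main} applies exactly when $(A,[B~~B_w])$ is stabilizable. Its online problem is then \eqref{eq:SOCP}, with $K$ and $P$ obtained from a nominal Riccati equation.

\subsection{Stability on the closed feasible region}

Section~\ref{Sec:Sharp} shows that $\theta=1$ cannot be allowed in Theorem~\ref{Thm:Main}(d). We now give two conditions under which ISS holds in all of $\X$ and for all of $\W$. Neither requires $h>0$. Both controllers select $\s_k\in\F(x_k,1)$, so feasibility and constraint satisfaction follow as before.

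The first condition applies the exchange of disturbance to the candidate solutions \eqref{eq:Affine}.

\begin{Theorem}\label{Thm:Lifted}
Let Assumption~\ref{As:SRF} and \eqref{eq:Affine} hold. Suppose that $Q\succ0$, matrices $R_j$ and $\varrho\ge0$ satisfy, for all $j\in\mathbb{N}_1^{n_\Delta}$,
\begin{equation}\label{eq:NewLMI}
(\Phi_j-\Psi_jR_j)\tr Q(\Phi_j-\Psi_jR_j)\prec Q,\quad R_j\mathcal E\subseteq\varrho\W,
\end{equation}
where $\mathcal E=\{\s\mid\norm{\s}_Q\le1\}$. Then the MPC which minimizes the gauge of $\varrho\Pz+\mathcal E$ over $\F(x_k,1)$ is exponentially ISS in $\X$.
\end{Theorem}
\begin{proof}
Denote the gauge by $\ell_Q$ and its minimum over $\F(x,1)$ by $V_Q(x)$. The gauge lies between two positive multiples of $\norm{\s}$. Moreover, $\norm{\s}\ge\norm{x}$ on $\F(x,1)$, and this set contains a point of $\gamma(x)\Pz$. Hence $V_Q(x)$ lies between two positive multiples of $\norm{x}$ on $\X$.

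Let $\lambda<1$ bound the induced $Q$-norms of $\Phi_j-\Psi_jR_j$. For $\s'\in\varrho\Pz$ and $\s''\in\mathcal E$, conditions \eqref{eq:Affine} and \eqref{eq:NewLMI} give
\begin{align*}
\Phi_j(\s'+\s'')&=(\Phi_j\s'+\Psi_jR_j\s'')+(\Phi_j-\Psi_jR_j)\s''\\
&\in\varrho\Pz+\lambda\mathcal E .
\end{align*}
By Lemma~\ref{Lem:Sum}, there is $\lambda'<1$ such that $\ell_Q(\Phi_j\s)\le\lambda'\ell_Q(\s)$ for all $\s$ and $j$. Write $\Delta_k=\sum_j\tau_j\Delta^j$ as a convex combination. As in \cite{parsi}, the candidate $\sum_j\tau_j(\Phi_j\s_k+\Psi_jw_k)$ lies in $\F(x_{k+1},1)$. Consequently,
\[
V_Q(x_{k+1})\le\lambda'V_Q(x_k)+\max_j\ell_Q(\Psi_jw_k),
\]
and iterating this inequality proves the claim.
\end{proof}

For $R_j=0$ and $\varrho=0$, condition \eqref{eq:NewLMI} is \eqref{eq:OldLMI} and the cost is $\norm{\s}_Q$. Theorem~\ref{Thm:Lifted} then recovers \cite[Theorem~4]{parsi}, with the same control law. If $0\in\interior\W$, the second part of \eqref{eq:NewLMI} holds for all large $\varrho$. The first part is equivalent to an LMI in $Q^{-1}$ and $R_jQ^{-1}$.

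The second condition is that the disturbance can reproduce any small actuator error. No certificate has to be computed in this case, and \eqref{eq:Affine} is not needed.

\begin{Theorem}\label{Thm:Actuator}
Let Assumption~\ref{As:SRF} hold and $0\in\interior\W$. Suppose that $B_\Delta=E_\Delta\Gamma_\Delta$ with $\Gamma_\Delta$ bounded on $\mathcal P$, and that the assisted plant is stabilizable.
\begin{enumerate}
\item[(a)] There are an integer $T\ge1$ and $\eta\in(0,1)$ such that, for $x_0\in\X$, every choice of $\s_k\in\F(x_k,\gamma(x_k))$ yields
\[
\gamma(x_k)\le\omega_k+(1-\eta)^{\lfloor k/T\rfloor}\max\{\gamma(x_0)-\omega_k,0\}.
\]
\item[(b)] Let $J$ be any positive semidefinite quadratic form in $\s$. For all sufficiently large $\rho$, the MPC defined by the quadratic program
\begin{equation}\label{eq:QP}
\begin{split}
\min_{\s,\theta}\quad&J(\s)+\rho\theta^2\\
\text{s.t.}\quad&\Pi\s=x_k,\quad H\s\le\theta h,\quad0\le\theta\le1
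\end{split}
\end{equation}
is exponentially ISS in $\X$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The idea is to push the closed-loop trajectory slightly away from a converging one. The spare disturbance keeps the displaced trajectory inside $\X$, which is possible only if the closed-loop state has left the boundary.

Choose $T$ such that the feedback of Theorem~\ref{Thm:NecSuff} steers $\X$ into $\frac12\X$ in $T$ steps, for zero disturbance and all perturbations. We claim that there is $\eta\in(0,1)$ such that
\begin{equation}\label{eq:Block}
\gamma(x_T)\le(1-\eta)\theta+\eta\omega
\end{equation}
for every trajectory with $\s_k\in\F(x_k,\theta)$ and $w_k\in\omega\W$ for $k<T$, where $0\le\omega\le\theta$. The case $\theta=0$ is trivial, so by scaling we may take $\theta=1$.

Let $(y_k,v_k)$ be the undisturbed state and input under the feedback of Theorem~\ref{Thm:NecSuff}, starting from $y_0=x_0$ and driven by the same perturbations. These are bounded by a constant independent of the trajectory. Set
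\[
x_k'=x_k+a(x_k-y_k),\qquad a=a_0(1-\omega),
\]
with $a_0\in(0,1]$ chosen below. We show by induction that $x_k'\in\X$ for $k\le T$, starting from $x_0'=x_0$.

Hoffman's error bound \cite{hoffman} provides a constant $c_H$ such that, for all $x,x'\in\X$ and $\s\in\F(x,1)$, some $\s'\in\F(x',1)$ satisfies $\norm{\s'-\s}\le c_H\norm{x'-x}$. Apply it to $x_k$, $x_k'$ and $\s_k$, and let $u'$ be the first input of $\s'$. Then
\begin{align*}
x_{k+1}'&=A_{\Delta_k}x_k'+B_{\Delta_k}\big(u_k+a(u_k-v_k)\big)+(1+a)E_{\Delta_k}w_k\\
&=f_{\Delta_k}(\s',w'),
\end{align*}
where
\[
w'=(1+a)w_k+\Gamma_{\Delta_k}\big(u_k-u'+a(u_k-v_k)\big).
\]
Since $\norm{u_k-u'}\le c_Ha\norm{x_k-y_k}$, we have $\norm{w'-w_k}\le c_1a$ for a constant $c_1>0$ independent of $a$ and of the trajectory. Let $\W$ contain the ball of radius $\delta>0$ about the origin, and take $a_0=\min\{1,\delta/c_1\}$. Then $w'\in\omega\W+(1-\omega)\W=\W$, and SRF gives $x_{k+1}'\in\X$.

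From $(1+a)x_T=x_T'+ay_T$ it follows that
\[
\gamma(x_T)\le\frac{1+a/2}{1+a}\le1-\frac a4,
\]
which is \eqref{eq:Block} with $\eta=a_0/4$.

For the remaining steps, fix a final time and let $\omega$ be the largest value of $\gamma_\W(w_i)$ before it. Put $m_i=\max\{\gamma(x_i),\omega\}$. In case (a), \eqref{eq:Scale} shows that $m_i$ is non-increasing. Applying \eqref{eq:Block} from time $i$ with $\theta=m_i$ gives $m_{i+T}-\omega\le(1-\eta)(m_i-\omega)$, and (a) follows.

In case (b), let $\bar J=\max_{\Pz}J$ and $\beta=(1+\bar J/\rho)^{1/2}$. A point of $\F(x_i,\gamma(x_i))$, together with $\theta=\gamma(x_i)$, is feasible for \eqref{eq:QP} with cost at most $(\bar J+\rho)\gamma(x_i)^2$. Every minimizer therefore has $\theta\le\beta\gamma(x_i)$, and \eqref{eq:Scale} gives $m_{i+1}\le\beta m_i$. Applying \eqref{eq:Block} with $\theta=\beta^Tm_i$ yields
\[
\gamma(x_{i+T})\le(1-\eta)\beta^T\gamma(x_i)+\beta^T\omega .
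\]
For large $\rho$ we have $(1-\eta)\beta^T<1$. Iterating over blocks of length $T$, and using $m_{i+1}\le\beta m_i$ within the last block, proves (b).
\end{proof}

\subsection{Discussion}

\subsubsection{Other MPC formulations}
The proofs of Theorems~\ref{Thm:NecSuff} and~\ref{Thm:Main} use neither the nominal predictions nor the faces of $\Pz$. They remain valid for any compact convex feasible set which has the origin in its interior, has the state and the applied input among its coordinates, enforces the constraints on them, and satisfies SRF. In particular, SRF need not have been established with affine candidates.

\subsubsection{Limitations}
The results take an SRF design as given, and do not remove the non-convexity of the offline problem in \cite{parsi}. The size of \eqref{eq:Online} depends on the certificate, and no bound on it is claimed for a general stabilizable plant. The threshold for $\rho$ in Theorem~\ref{Thm:Actuator}(b) involves a Hoffman constant and may be difficult to evaluate. Part (a) of that theorem needs no tuning, at the price of one linear program to compute $\gamma(x_k)$.

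\section{Illustrative examples}\label{Sec:Ex}

\subsection{A design that no quadratic cost stabilizes}

The following plant exhibits the gap between linear and nonlinear feedback known from \cite{megretski}. Let $x=(\zeta,\xi)\in\R^2\times\R$, $\W=[-0.2,0.2]$, and let the vertex models be
\[
\zeta^+=2d_j\xi,\qquad\xi^+=0.8(c_j\tr\zeta+u)+w,\qquad j\in\mathbb{N}_1^4,
\]
with $d_1=c_1=(1,0)$, $d_2=c_2=(0,1)$, $d_3=(-1,-1)$ and $d_4=c_3=c_4=0$. This is \eqref{eq:Dyn} with $A=0$, $B_w=(0,0,1)\tr$, $B=0.8B_w$, $B_p=D_x=I$, $D_u=0$ and $D_w=0$. The constraints are
\[
|\xi|\le1,\quad|u|\le1,\quad|\zeta_1+u|\le1,\quad|\zeta_2+u|\le1 .
\]
Take $N=1$, no tightening, and the terminal set that \cite{parsi} associates with the zero gain, namely the unit box. The terminal constraint is redundant, so $\Pz$ is the constraint set, and $h>0$.

The candidate inputs $u^+=-\xi$ for $j=1,2$, $u^+=\xi$ for $j=3$, and $u^+=0$ for $j=4$ satisfy \eqref{eq:Affine}. They belong to the parameterization of \cite{parsi}, whose offline problem is therefore feasible. The region $\X$ is not contractive. Indeed, from $x=(0,0,1)$ the first vertex model gives $\zeta^+=(2,0)$, and hence $\gamma(x^+)\ge1$ for every input.

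Now consider any linear law $u=K_\zeta\zeta+K_\xi\xi$. For $j\le3$, the plane spanned by $(d_j,0)$ and $(0,0,1)$ is invariant under the $j$-th closed loop, which acts on it by
\[
\begin{bmatrix}0&2\\0.8(c_j\tr+K_\zeta)d_j&0.8K_\xi\end{bmatrix}.
\]
As $d_1+d_2+d_3=0$, the three determinants sum to $-3.2$. One of them has modulus at least $16/15$, so the loop is unstable for a constant perturbation. An MPC with a positive definite quadratic cost and $h>0$ is linear near the origin. Every such MPC is thus unstable, for any horizon, and \eqref{eq:OldLMI} cannot hold. Methods which need a robustly stabilizing static linear gain do not apply either.

In contrast, $K=0$, $R_jx=0.8c_j\tr\zeta$ and $P=\diag(1,1,32)$ give a certificate \eqref{eq:Ellipsoid} with $\lambda=1/2$. Likewise, $R_j\s=0.8(c_j\tr\zeta+u)$ and $Q=\diag(1,1,36,1)$ satisfy \eqref{eq:NewLMI} for large $\varrho$. Since $B=0.8B_w$, Theorems~\ref{Thm:Main}, \ref{Thm:Lifted} and~\ref{Thm:Actuator} all apply.

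\subsection{The mass-spring-damper system}

In the example of \cite{parsi}, $D_u=0$, $D_w=0$ and $B_w=0.2B$. The range of $B_p$ lies in that of $B$, and $(A,B)$ is controllable. Provided that $0\in\interior\W$, Propositions~\ref{Prop:LMI} and~\ref{Prop:Matched} and Theorem~\ref{Thm:Actuator} apply. Every tightening that satisfies Assumption~\ref{As:SRF} thus gives exponential ISS in $\X$ under \eqref{eq:QP} with large $\rho$. No further condition on the weights or on the size of the uncertainty is needed.

\subsection{Sharpness of Theorem~\ref{Thm:Main}}\label{Sec:Sharp}

Both examples below are scalar, with $N=1$, the terminal set $[-1,1]$ and no tightening. They satisfy Assumption~\ref{As:SRF} with $h>0$ and $\X=[-1,1]$.

First, let
\[
x^+=\Delta(2x+u)+(1-\Delta)w,\qquad\Delta\in[0,1],\quad|w|\le1,
\]
with $|x|$, $|u|$ and $|2x+u|$ bounded by one. The plant is stabilized by $u=-2x$. Every nonempty set that is invariant for all of $\W$ contains $x=1$. There the only admissible input is $u=-1$, and the state does not move when $\Delta=1$ and $w=0$. Hence no controller that respects the constraints is ISS in such a set, and $\theta=1$ must be excluded in (d). Furthermore, $\Delta_k\equiv1$ gives $1-x_k\le2^k(1-x_0)$ for all admissible inputs. Reaching $\frac12\X$ therefore takes a time at least of order $\log(1/(1-x_0))$ as $x_0\to1$, which is the order guaranteed by \eqref{eq:ISS}.

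Second, let $x^+=\Delta x+w$ with $|\Delta|\le1-\delta$, $|w|\le\delta$, $\delta\in(0,1)$, and $|x|,|u|\le1$. For $\Delta_k\equiv1-\delta$ and $w_k\equiv\omega\delta$, the state tends to $\omega$. No general estimate can thus have a gain below one. This value is approached by the gain $(1+\epsilon)/(1-\epsilon)$ in \eqref{eq:ISS}, and attained in Theorem~\ref{Thm:Actuator}(a). The certificate $[-\delta,\delta]\times\{0\}$ has $\lambda=0$ and $\mu=\delta$, so that $\kappa=\epsilon\delta/(1+\epsilon\delta)$. The true worst-case decay is $(1-\delta)^k$. For fixed $\epsilon$, the guaranteed rate therefore has the correct order in the disturbance margin $\delta$.

\section{Conclusions}

The margin that an SRF design reserves for disturbances can be reused to prove stability. When the origin strictly satisfies the tightened constraints, stabilizability of the plant is necessary and sufficient for an exponential ISS estimate on the interior of the feasible region. It can be certified on an assisted plant, in which the disturbance is a control input that knows the perturbation. The estimate extends to the closed region under a relaxed Lyapunov inequality, and when the disturbance covers the actuator directions. Computing the tightenings themselves by convex optimization is not addressed here.

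\end{document}
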